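# Leader-Follower Network Aggregative Games with Stochastic Communication and Activeness: The Exact Coupling Threshold for Sub-Gradient Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shokri and Kebriaei proposed a projected sub-gradient algorithm for leader-follower network aggregative games in which links and followers become active at random. Their convergence theorem requires strong convexity constants that grow with the step-size ratio, the inverse activation probability and the sleeping time of the leader. We keep their algorithm and standing assumptions and show that the true threshold involves none of these quantities. Let $\rho$ be the spectral radius of the matrix of coupling-to-convexity ratios. The iterates converge to a Nash equilibrium, almost surely and in mean square, if $\rho<1$. They also converge if $\rho=1$ and the matrix is irreducible, although the equilibrium then need not be unique. For any constants with $\rho>1$, convergence can fail. In both convergent cases, suitable step sizes give an expected Nash gap of $O(K^{-1/2}\ln^{5/2}K)$ at the last iterate, with nonsmooth costs and history-dependent activation. At the threshold, no common non-increasing step size improves the worst-case exponent $1/2$ for this algorithm.

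## I. Introduction

In a network aggregative game (NAG), the cost of an agent depends on its own decision and on a weighted average of its neighbors' decisions [2]. Agents in a network seldom act together or hold current information. It is therefore natural to ask how much coupling a simple learning rule tolerates under such conditions. For games with one network-wide aggregate, gossip and asynchronous algorithms have been analyzed under monotonicity assumptions [3], [4].

One line of work handles asynchrony through contraction in a weighted maximum norm [5], [6]. The closest result of this kind is due to Wang, Yi, Zavlanos and Johansson [7]. For smooth costs, bounded update intervals and current information, they bound the squared error of gradient play by $O(\ln K/K)$. Their quasidominance condition is equivalent to $\rho<1$, where $\rho$ is defined in Section II. Nonsmooth costs are treated in [8] by best-response schemes, under a contraction or a potential assumption.

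Less is known without contraction. Partially asynchronous relaxation of maps that are nonexpansive in the maximum norm was studied in [9]. Cenedese et al. [10] prove convergence of asynchronous proximal dynamics for costs with a quadratic proximal coupling, under i.i.d. activation and bounded delays. Last-iterate bounds for noisy gradient play in cocoercive games appear in [11], [12], where costs are differentiable and updates are simultaneous.

Shokri and Kebriaei [1] added to a NAG a leader who acts intermittently. Their costs may be nonsmooth, the activation probabilities may depend on the past, and the age of the followers' information is unbounded. Their main theorem gives almost sure convergence when

$$C_n>\frac{\kappa}{\delta}\max(2L,L_0),\qquad C_0>\kappa\bar K\max(2L,L_0). \tag{1}$$

Here $C_n,C_0$ are strong convexity constants and $L,L_0$ are coupling constants. The number $\kappa$ bounds the ratio of step sizes, $\delta$ bounds the activation probabilities from below, and $\bar K$ bounds the time between moves of the leader.

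This paper determines the threshold for the same algorithm. Under the standing assumptions of [1], the contributions are as follows.

- We prove almost sure and mean square convergence if $\rho<1$, or if $\rho=1$ and every follower influences the leader directly or indirectly (Theorem 1). For such networks with $C_n=C$, condition (1) is replaced by $C_0(C-L)\ge LL_0$.
- In both cases we bound the Nash gap of the last iterate, for step sizes that satisfy a doubling condition (Theorem 2).
- We show that convergence can fail whenever $\rho>1$. At $\rho=1$, the rate is tight for this algorithm up to logarithms among common non-increasing step sizes, and the bound on step-size ratios cannot be dropped (Section V).

The case $\rho<1$ of Theorem 1 adapts the classical argument of [5], [6]. The main new results are convergence at $\rho=1$ and a last-iterate rate that needs no contraction. To our knowledge, neither was available for sub-gradient play with history-dependent activation.

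We borrow absolute probability sequences from consensus theory [13], [14] and the suffix-averaging argument of Shamir and Zhang [15]. Geometrically shrinking time windows were used for last iterates in [16], and Lemma 2(b) extends to games a known property of proximal steps [17].

Sections II and III describe the game and the algorithm. Section IV contains the convergence analysis, Section V shows its sharpness, and Section VI concludes.

## Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise. For $v>0$ and $z=(x_0,\dots,x_N)$, let $\|z\|_v=\max_i\|x_i\|/v_i$.

By the Perron–Frobenius theorem, the spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with positive left and right eigenvectors. If $\Gamma\ge0$ has spectral radius below one, then $v=(I-\Gamma)^{-1}\mathbf 1$ is positive and $\Gamma v\le\lambda v$ for some $\lambda\in(0,1)$.

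The letter $c$ denotes a positive constant that may change between lines. It depends only on the network and the constants in the hypotheses, and not on time or the sample path.

## II. System Model

The followers are $\mathcal N=\{1,\dots,N\}$, and the leader is player $0$. Player $i$ chooses $x_i$ in a nonempty compact convex subset $\mathcal X_i$ of a Euclidean space, with diameter at most $D$. We write $y=x_0$ and $z=(x_0,\dots,x_N)$. The aggregates are

$$\sigma_i=\sum_{m\in\mathcal N}w_{im}x_m,\qquad w_{im}\ge0,\quad \sum_{m\in\mathcal N}w_{im}=1,\quad w_{nn}=0.$$

Follower $n$ minimizes $J_n^F(x_n,\sigma_n,y)$, and the leader minimizes $J^L(y,\sigma_0)$. Let $f_i(\xi,z)$ be the cost of player $i$ when it plays $\xi$ and the others play as in $z$. Let $\partial f_i(\xi,z)$ be the set of sub-gradients of $f_i(\cdot,z)$ relative to $\mathcal X_i$. Player $i$ uses a selection $d_i(\xi,z)\in\partial f_i(\xi,z)$.

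**Assumption 1.** There are positive constants $A,C_i,L,L_0$ such that $\|d_i\|\le A$ and, for all feasible arguments,

$$\begin{aligned}
(d_i(\xi,z)-d_i(\xi',z))^\top(\xi-\xi')&\ge C_i\|\xi-\xi'\|^2,\\
\|d_n(\xi,z)-d_n(\xi,z')\|&\le L\|\sigma_n-\sigma_n'\|+L\|y-y'\|,\\
\|d_0(\xi,z)-d_0(\xi,z')\|&\le L_0\|\sigma_0-\sigma_0'\|.
\end{aligned}$$

This is Assumption 1 of [1], together with the sub-gradient bound used throughout its proofs. Put $L_{nm}=Lw_{nm}$, $L_{n0}=L$, $L_{0n}=L_0w_{0n}$ and $L_{00}=0$. Then

$$\|d_i(\xi,z)-d_i(\xi,z')\|\le\ell_i(z,z'):=\sum_{j\ne i}L_{ij}\|x_j-x_j'\|. \tag{2}$$

The *gain matrix* is $\Gamma=[L_{ij}/C_i]_{i,j=0}^N$, and $\rho$ is its spectral radius. Every follower depends on the leader. Hence $\Gamma$ is irreducible exactly when every follower influences the leader, directly or through other followers. This holds if all $w_{0n}>0$, or if the followers' graph is strongly connected.

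**Definition 1.** For a vector $b$, the *tilted gap* of player $i$ is

$$G_i^b(z)=f_i(x_i,z)-b^\top x_i-\min_{\xi\in\mathcal X_i}\{f_i(\xi,z)-b^\top\xi\}.$$

Write $G_i=G_i^0$. The *Nash gap* is $G=\sum_iG_i$, and $z$ is a *Nash equilibrium* if $G(z)=0$.

These equilibria are the points called generalized Nash equilibria in [1].

## III. The Leader-Follower Network Game

### A. Communication and Information Structure

Call $(n,m)$ a link if $n,m\in\mathcal N$ and $w_{nm}>0$. At iteration $k$, the binary variable $l_{nm}^k$ indicates that this link is established, and $e_n^k$ indicates that follower $n$ is active. Follower $n$ stores a copy of $x_m$, which evolves as

$$\tilde x_{nm}^{k+1}=(1-l_{nm}^k)\tilde x_{nm}^k+l_{nm}^kx_m^k. \tag{3}$$

Let $\mathcal F^k$ be the history before iteration $k$. No independence between the binary variables is required.

**Assumption 2.** There are $\gamma,\delta>0$ such that $\mathbf P\{l_{nm}^k=1\mid\mathcal F^k\}\ge\gamma$ for every link and $q_n^k:=\mathbf P\{e_n^k=1\mid\mathcal F^k\}\ge\delta$ for every follower.

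The leader wakes at iterations $0=k_0^L<k_1^L<\cdots$. It then reads $\sigma_0$, updates $y$ and broadcasts it. Set $e_0^k=1$ at these iterations and $e_0^k=0$ otherwise.

**Assumption 3.** $k_{j+1}^L-k_j^L\le\bar K$ for all $j$.

### B. Decision Making

Let $\tilde z_n^k$ be $z^k$ with the strategies of the neighbors of $n$ replaced by its stored copies, and let $\tilde z_0^k=z^k$. From fixed feasible initial strategies and copies, the algorithm of [1] is

$$x_i^{k+1}=\Pi_{\mathcal X_i}(x_i^k-a_i^kg_i^k),\qquad a_i^k=e_i^k\alpha_i^k,\quad g_i^k=d_i(x_i^k,\tilde z_i^k). \tag{4}$$

The step sizes $\alpha_i^k$ are positive and deterministic. Put $\bar\alpha_k=\max_i\alpha_i^k$ and $\tau(s,t)=\sum_{k=s}^{t-1}\bar\alpha_k$.

**Assumption 4.** Each sequence $\alpha_i^k$ is non-increasing, with $\sum_k\alpha_i^k=\infty$ and $\sum_k(\alpha_i^k)^2<\infty$.

**Assumption 5.** There is $\kappa\ge1$ with $\bar\alpha_k\le\kappa\alpha_i^k$ for all $i,k$.

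Let $S_k$ be the sum of $\|\tilde x_{nm}^k-x_m^k\|$ over all links. We will use repeatedly that

$$\|x_i^{k+1}-x_i^k\|\le A\bar\alpha_k,\qquad \|g_i^k-d_i(x_i^k,z^k)\|\le LS_k.$$

## IV. Convergence Analysis

We first state four lemmas, which are proved in the Appendix. They remain valid if the off-diagonal constants $L_{ij}$ in (2) are enlarged and $\Gamma$ is changed accordingly.

**Lemma 1.** Let Assumption 1 hold, and put $r_i(\xi,z)=\min\{\|b\|:b\in\partial f_i(\xi,z)\}$.

(a) Each $f_i(\cdot,z)$ is $C_i$-strongly convex, each $G_i$ is Lipschitz, and an equilibrium exists. If $\mathrm{BR}_i(z)$ is the minimizer of $f_i(\cdot,z)$, then

$$r_i(\xi,z')\le r_i(\xi,z)+\ell_i(z,z'),\qquad C_i\|\xi-\mathrm{BR}_i(z)\|\le r_i(\xi,z). \tag{5}$$

(b) If $b\in\partial f_i(\xi,\bar z)$, then for every profile $z$,

$$2(d_i(x_i,z)-b)^\top(x_i-\xi)\ge2G_i^b(z)+C_i\|x_i-\xi\|^2-\ell_i(z,\bar z)^2/C_i. \tag{6}$$

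We compare (4) with a *proximal path*, which is used only in the analysis. It starts at any iteration $s$ from any profile $\bar z^s$ and uses the realized steps $a_i^k$:

$$\bar x_i^{k+1}=\arg\min_{\xi\in\mathcal X_i}\Big\{a_i^kf_i(\xi,\bar z^k)+\tfrac12\|\xi-\bar x_i^k\|^2\Big\}.$$

Thus $\bar x_i^{k+1}=\bar x_i^k-a_i^kb_i^k$ with $b_i^k\in\partial f_i(\bar x_i^{k+1},\bar z^k)$. When $a_i^k=0$, we take $b_i^k$ of least norm. A path started at an equilibrium stays there, with $b_i^k=0$.

Given $v>0$ with $\Gamma v\le v$, define

$$P_{ij}=\Gamma_{ij}v_j/v_i,\qquad Q_k=I-\operatorname{diag}(C_ia_i^k)(I-P),\qquad Q(t,s)=Q_{t-1}\cdots Q_s.$$

**Lemma 2.** Under Assumption 1, the following hold on every sample path and for every proximal path.

(a) Let $u_i^k=\|x_i^k-\bar x_i^k\|^2/v_i^2$ and $\zeta_i^k=2a_i^kG_i^{b_i^k}(z^k)/v_i^2$. Then

$$u^{k+1}\le Q_ku^k-\zeta^k+\varepsilon_k\mathbf 1,\qquad \varepsilon_k=c\,\bar\alpha_k(\bar\alpha_k+S_k). \tag{7}$$

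(b) Let $r_i^k=r_i(\bar x_i^k,\bar z^k)$. Then $\|b_i^k\|\le r_i^k\le A$ and

$$r_i^{k+1}\le r_i^k-C_ia_i^k\|b_i^k\|+\sum_jL_{ij}a_j^k\|b_j^k\|. \tag{8}$$

Let $\bar C=\max(1,C_0,\dots,C_N)$ and $\theta\in(0,1]$. Call an interval of iterations *$\theta$-regular* if $\bar C\bar\alpha_k\le1/2$ on it and

$$\sum_{k=s}^{t-1}a_i^k\ge\theta\,\tau(s,t)-1\quad\text{for all } i \text{ and all } s\le t \text{ in the interval.}$$

**Lemma 3.** Let Assumption 1 hold, let $\Gamma$ be irreducible with $\Gamma v=v$, and let $[s,t]$ be $\theta$-regular. There is $\pi_*>0$, depending only on $P$, the $C_i$ and $\theta$, such that every proximal path started at $s$ satisfies

$$\max\Big\{\|z^t-\bar z^t\|_v^2,\ \pi_*\sum_{k=s}^{t-1}\sum_i\zeta_i^k\Big\}\le\|z^s-\bar z^s\|_v^2+\sum_{k=s}^{t-1}\varepsilon_k. \tag{9}$$

**Lemma 4.** Let Assumptions 1–5 hold and put $\theta=\min(\delta,1/\bar K)/\kappa$. For all large $s$, the interval $[s,\infty)$ is $\theta$-regular with probability at least

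$$1-2N\exp\Big(-\frac1{8\sum_{k\ge s}\bar\alpha_k^2}\Big).$$

Moreover, $\mathbf ES_{k+1}\le(1-\gamma)\mathbf ES_k+c\bar\alpha_k$, and $\sum_k\bar\alpha_k(\bar\alpha_k+S_k)<\infty$ almost surely.

We can now prove the main result.

**Theorem 1.** Let Assumption 1 hold.

(a) If $\rho<1$, the equilibrium $z^*$ is unique. The iterates converge to $z^*$ on every sample path on which each link is established infinitely often, and $a_i^k\to0$ and $\sum_ka_i^k=\infty$ for all $i$. In particular, under Assumptions 2–4 they converge almost surely and in mean square.

(b) If $\rho=1$, $\Gamma$ is irreducible and Assumptions 2–5 hold, the iterates converge almost surely and in mean square to a possibly random Nash equilibrium.

*Proof.* (a) Choose $v>0$ and $\lambda<1$ with $\Gamma v\le\lambda v$. By (5), the best-response map is a $\lambda$-contraction for $\|\cdot\|_v$, so $z^*$ is unique. Apply (6) at the profile $\tilde z_i^k$, with $\bar z=z^*$, $\xi=x_i^*$ and $b=0$. This gives

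$$\|x_i^{k+1}-x_i^*\|^2\le(1-C_ia_i^k)\|x_i^k-x_i^*\|^2+C_ia_i^k\Big[\frac{\ell_i(\tilde z_i^k,z^*)^2}{C_i^2}+\frac{A^2a_i^k}{C_i}\Big].$$

Let $U=\limsup_k\|z^k-z^*\|_v$. The stored copies come from iterations that tend to infinity, so the bracket has upper limit at most $(\lambda v_iU)^2$. Since $a_i^k\to0$ and $\sum_ka_i^k=\infty$, the same bound holds for $\limsup_k\|x_i^k-x_i^*\|^2$. Hence $U\le\lambda U$, and $U=0$.

Under Assumptions 2–4, every link is almost surely established infinitely often. The martingale $\sum_k\alpha_n^k(e_n^k-q_n^k)$ is bounded in $L^2$ and converges, so $\sum_ka_n^k=\infty$ almost surely. For the leader, $\sum_ka_0^k\ge\bar K^{-1}\sum_k\alpha_0^k=\infty$. Mean square convergence follows by bounded convergence.

(b) Take $v>0$ with $\Gamma v=v$. By Lemma 4, almost surely $\sum_k\varepsilon_k<\infty$ and some interval $[s_0,\infty)$ is $\theta$-regular. Apply (9) to the constant path at an equilibrium. With Assumption 5, this yields

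$$\sum_k\bar\alpha_ke_i^kG_i(z^k)<\infty\quad\text{almost surely, for all } i.$$

We next remove the factors $e_i^k$. For a follower, $G_n(z^k)$ is bounded and $\mathcal F^k$-measurable. The martingale $\sum_k\bar\alpha_k(e_n^k-q_n^k)G_n(z^k)$ therefore converges almost surely. As $q_n^k\ge\delta$, we obtain $\sum_k\bar\alpha_kG_n(z^k)<\infty$.

For the leader, let $k'$ be its last waking time not exceeding $k$. Since $G_0$ is Lipschitz and $k-k'<\bar K$,

$$\bar\alpha_kG_0(z^k)\le\bar\alpha_{k'}G_0(z^{k'})+c\,\bar\alpha_{k'}^2.$$

Each $k'$ serves at most $\bar K$ values of $k$. Thus $\sum_k\bar\alpha_kG(z^k)<\infty$ almost surely.

Because $\sum_k\bar\alpha_k=\infty$, we have $\liminf_kG(z^k)=0$. By compactness, a subsequence converges to an equilibrium $z^\infty$. Inequality (9) holds pathwise for all equilibria at once, so it applies to $z^\infty$:

$$\sup_{t\ge s}\|z^t-z^\infty\|_v^2\le\|z^s-z^\infty\|_v^2+\sum_{k\ge s}\varepsilon_k,\qquad s\ge s_0.$$

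Letting $s\to\infty$ along the subsequence gives $z^k\to z^\infty$. Bounded convergence gives $\mathbf E\|z^k-z^\infty\|^2\to0$. ∎

**Remark 1.** The row sums of $\Gamma$ are $L_0/C_0$ and $2L/C_n$, so (1) implies $\rho<1$. If $C_n=C$ for all followers, then $\Gamma$ has a positive eigenvector that is constant on the followers. It follows that $\rho$ is the positive root of $\rho^2-(L/C)\rho-LL_0/(CC_0)=0$, and

$$\rho\le1\iff C_0(C-L)\ge LL_0.$$

Under gossip only two followers are active at a time, so $\delta\le2/N$ and (1) requires $C>NL$. The new condition does not involve $N$.

**Remark 2.** The case $\rho=1$ includes opinion models of the type studied in [10], such as

$$J_n^F=h_n(x_n)+\tfrac12\big\|x_n-\tfrac12(\sigma_n+y)\big\|^2,\qquad J^L=h_0(y)+\tfrac12\|y-\sigma_0\|^2,$$

with convex Lipschitz $h_i$. If all $h_i=0$ and the strategy sets coincide, every consensus profile is an equilibrium.

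Since equilibria may not be isolated, we measure the rate by the Nash gap.

**Theorem 2.** Let Assumptions 1–5 hold. Suppose that $\rho<1$, or that $\rho=1$ and $\Gamma$ is irreducible. Suppose also that $\bar\alpha_k\le\Lambda\bar\alpha_{2k}$ for some $\Lambda$ and all $k$. Then for all $K\ge2$,

$$\mathbf E\,G(z^K)\le c\Big(\frac{\ln K}{K\bar\alpha_K}+\bar\alpha_K\ln^4K\Big). \tag{10}$$

In particular, the admissible choice $\bar\alpha_k=(k+2)^{-1/2}\ln^{-3/2}(k+2)$ gives $\mathbf E\,G(z^K)\le cK^{-1/2}\ln^{5/2}K$.

*Proof.* The plan is to restart the proximal path closer and closer to time $K$, at only an additive cost per restart.

If $\rho<1$, add the same positive amount to all off-diagonal entries of $\Gamma$ until its spectral radius is one. We may thus assume that $\Gamma$ is irreducible, with positive vectors $v,\psi$ such that $\Gamma v=v$ and $\psi^\top\Gamma=\psi^\top$. Define

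$$R(z)=\sum_i\frac{\psi_i}{C_i}\,r_i(x_i,z).$$

Multiplying (8) by $\psi_i/C_i$ and summing shows that $R$ is non-increasing along every proximal path.

*Step 1: a good event.* Put

$$\alpha=\bar\alpha_{\lceil K/2\rceil},\qquad B=\lceil c_0\ln K\rceil,\qquad \beta=B\alpha,\qquad K_1=\lceil K/2\rceil+B.$$

For $\lceil K/2\rceil\le k\le K$ we have $\alpha/(\kappa\Lambda)\le\alpha_i^k\le\alpha$.

Consider the following event. In every $B$ consecutive iterations before $K$, each link is established and each player is active at least $\frac B2\min(\delta,1/\bar K)$ times. In a given window, a link fails this requirement with probability at most $(1-\gamma)^B$. By Azuma's inequality, a follower fails it with probability at most $e^{-\delta^2B/8}$. The leader satisfies it if $B\ge\bar K$. For $c_0$ large, the event therefore has probability at least $1-1/K$.

We have $G\le(N+1)AD$, and the parenthesis in (10) is at least a constant times $K^{-1/2}$. So the complement of the event can be ignored, and we fix a sample path in the event.

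The bound on $G$ also makes (10) trivial unless $K\alpha\ge c_1$ and $\beta\le1/c_1$, where $c_1$ is any fixed large constant. Assume these two inequalities, and put $t=K-\lceil1/\alpha\rceil$. For $c_1$ large they imply

$$\bar C\beta\le\tfrac12,\qquad t-K_1\ge K/4\ge2B.$$

Let $\theta=\min(\delta,1/\bar K)/(2\kappa\Lambda)$. Over any $B$ consecutive iterations in $[K_1,K)$, the steps $a_i^k$ of each player sum to at least $\theta\beta$. Hence $[K_1,K]$ is $\theta$-regular. On this interval the stored copies are at most $B$ iterations old, so $S_k\le c\beta$ and $\varepsilon_k\le c\alpha\beta$.

*Step 2: one restart.* Define $\Phi(s,\bar z)=R(\bar z)+\|z^s-\bar z\|_v$. Let $K_1\le s\le t-2B$ and let $\bar z$ be any profile. Put $T=(t-s)\alpha$ and

$$\nu=\|z^s-\bar z\|_v/\sqrt T+\sqrt\beta.$$

We claim that there are an integer $s'$ and a profile $\hat z$ such that

$$0<t-s'\le(t-s)/2,\qquad \Phi(s',\hat z)\le R(\bar z)+c_2\nu, \tag{11}$$

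where $c_2$ is a constant.

Run the proximal path from $\bar z^s=\bar z$. By (9),

$$\sum_{k=s}^{t-1}\sum_ia_i^kG_i^{b_i^k}(z^k)\le cT\nu^2.$$

The second half of $[s,t)$ contains $J=\lfloor(t-s)/(2B)\rfloor$ disjoint blocks of length $B$, and $J\beta\ge T/4$. One block, say $[s',s'+B)$, carries at most a fraction $1/J$ of this sum. Each player's steps in that block total at least $\theta\beta$. So each $i$ has a time $k(i)$ in the block with

$$G_i^{b_i}(z^{k(i)})\le c\nu^2,\qquad b_i:=b_i^{k(i)}.$$

Let $\hat x_i$ minimize $f_i(\xi,z^{k(i)})-b_i^\top\xi$ over $\mathcal X_i$, and let $\hat z=(\hat x_0,\dots,\hat x_N)$. Strong convexity gives $\|\hat x_i-x_i^{k(i)}\|\le c\nu$. Within the block the iterates move by at most $c\beta\le c\nu$. Thus $\|\hat z-z^k\|_v\le c\nu$ throughout the block.

Since $b_i\in\partial f_i(\hat x_i,z^{k(i)})$, inequality (5) gives $r_i(\hat x_i,\hat z)\le\|b_i\|+c\nu$. Lemma 2(b) gives $\|b_i\|\le r_i^{k(i)}\le r_i^{s'}+c\beta$. Therefore

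$$R(\hat z)\le R(\bar z^{s'})+c\nu\le R(\bar z)+c\nu,$$

which proves (11).

*Step 3: repeated restarts.* First apply (11) with $s=K_1$ and $\bar z$ an equilibrium, so that $R(\bar z)=0$. The resulting pair has $\Phi\le c(K\alpha)^{-1/2}+c_2\sqrt\beta$.

Apply (11) again to the current pair $(s,\bar z)$ as long as $T\ge\max(c_2^2,1)$. This condition ensures $t-s\ge2B$ and $c_2/\sqrt T\le1$, so

$$\Phi(s',\hat z)\le\Phi(s,\bar z)+c_2\sqrt\beta.$$

Each restart at least halves $t-s$, so there are at most $\log_2K$ restarts. The final pair satisfies

$$1\le(K-s)\alpha\le c,\qquad \Phi(s,\bar z)\le c\varphi,\qquad \varphi:=(K\alpha)^{-1/2}+\sqrt\beta\,\ln K.$$

Run the proximal path from this pair until time $K$. It moves by at most $c\varphi$, because $\|b_i^k\|\le cR(\bar z^k)\le c\varphi$. Together with (9), this gives $\|z^k-\bar z\|_v\le c\varphi$ for $s\le k\le K$. By (2) and (5), for these $k$,

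$$\|g_i^k-d_i(x_i^k,z^K)\|\le c\varphi,\qquad \|x_i^s-\mathrm{BR}_i(z^K)\|\le c\varphi. \tag{12}$$

*Step 4: from distances to costs.* Fix $i$ and put $F=f_i(\cdot,z^K)$. List the iterates and steps of player $i$ at its active times in $[s,K)$ as $(\xi_j,a_j)$, $j=1,\dots,M-1$. Then $\xi_1=x_i^s$. Set $\xi_M=x_i^K$, and append a fictitious step of size $a_M=\alpha$ that uses $d_i(\xi_M,z^K)$ and leads to $\xi_{M+1}$.

By (12) and strong convexity, the vector $g$ used in step $j$ satisfies, for all $\xi\in\mathcal X_i$,

$$g^\top(\xi_j-\xi)\ge F(\xi_j)-F(\xi)+\tfrac{C_i}2\|\xi_j-\xi\|^2-c\varphi\|\xi_j-\xi\|\ge F(\xi_j)-F(\xi)-c\varphi^2.$$

Since $a_j\le\alpha\le c\varphi^2$, there is $\eta=c\varphi^2$ with

$$2a_j\big(F(\xi_j)-F(\xi)-\eta\big)\le\|\xi_j-\xi\|^2-\|\xi_{j+1}-\xi\|^2. \tag{13}$$

Following [15], put $W_j=\sum_{p=j}^Ma_p$ and $H_j=W_j^{-1}\sum_{p=j}^Ma_pF(\xi_p)$. We have $W_1\ge\theta\alpha(K-s-B)\ge\theta/2$. Summing (13) with $\xi=\mathrm{BR}_i(z^K)$ and using (12) gives $H_1\le\min F+c\varphi^2$.

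Summing (13) from $j$ to $M$ with $\xi=\xi_j$ gives $H_j\le F(\xi_j)+\eta$. Hence

$$W_{j+1}H_{j+1}=W_jH_j-a_jF(\xi_j)\le W_{j+1}H_j+a_j\eta.$$

As $a_j/W_{j+1}\le\kappa\Lambda/(M-j)$, we obtain $F(x_i^K)=H_M\le H_1+c\eta\ln K$. Thus $G_i(z^K)\le c\varphi^2\ln K$. Summing over $i$ and using $\bar\alpha_K\le\alpha\le\Lambda\bar\alpha_K$ proves (10). ∎

Below the threshold, (7) also gives a distance rate. Compared with the bound of [7], it has no logarithm and allows nonsmooth costs and outdated information.

**Proposition 1.** Let Assumptions 1–5 hold with $\rho<1$ and $\bar\alpha_k=h/(k+1)$. There is a constant $h_0$ such that $\mathbf E\|z^K-z^*\|^2=O(1/K)$ for each $h\ge h_0$.

*Proof.* Take $v>0$ with $\Gamma v\le\lambda v$ and $\lambda<1$. By Lemma 4, $[\lceil\sqrt K\rceil,\infty)$ is $\theta$-regular except with probability $O(1/K)$. On this interval $Q_k$ is nonnegative with row sums at most one. The row sums $p_i^t$ of $Q(t,s)$ satisfy

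$$p_i^{t+1}-\lambda\le(1-C_ia_i^t)(p_i^t-\lambda).$$

So $p_i^t\le\lambda+(1-\lambda)e^{-C_i}<1$ once $\tau(s,t)\ge2/\theta$. It follows that $\|Q(t,s)\|_\infty\le ce^{-\mu\tau(s,t)}$ for some $\mu>0$ independent of $h$. For $h\ge2/\mu$, this is at most $c(s+1)^2/(t+1)^2$.

Lemma 4 also gives $\mathbf ES_k=O(1/k)$, and hence $\mathbf E\varepsilon_k=O(k^{-2})$. Iterating (7) from $\lceil\sqrt K\rceil$ with the constant path $z^*$ yields

$$\mathbf E\|z^K-z^*\|_v^2\le O(1/K)+c\sum_{k<K}\frac{(k+2)^2}{(K+1)^2}\,\mathbf E\varepsilon_k=O(1/K).\qquad∎$$

## V. Sharpness Results

In this section all players and links are active at every iteration, and the initial copies are correct. We call this the *full protocol*. It satisfies Assumptions 2 and 3 for all $\gamma,\delta\le1$ and $\bar K\ge1$. By (3), followers still see their neighbors with a lag of one iteration. We set $z^{-1}=z^0$ and $\bar\alpha_{-1}=\bar\alpha_0$.

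Suppose that $\Gamma$ is irreducible and $\Gamma v=\rho v$ with $v>0$. Identify $\mathbb R^2$ with $\mathbb C$, write $\iota=\sqrt{-1}$, and let $\mathcal X_i$ be the disc of radius $v_i$ centered at zero. For $\chi\in\mathbb C$, put $\omega_i=(1+\chi/C_i)/\rho$ and

$$J_n^F=\frac{|C_nx_n-\omega_nL(\sigma_n+y)|^2}{2C_n},\qquad J^L=\frac{|C_0y-\omega_0L_0\sigma_0|^2}{2C_0}. \tag{14}$$

Assumption 1 holds whenever all $|\omega_i|\le1$, with $A$ independent of $\chi$. The vector of gradients is $-M_\chi z$, where

$$M_\chi=\operatorname{diag}(C_i)\big(\operatorname{diag}(\omega_i)\Gamma-I\big),\qquad M_\chi v=\chi v.$$

Apply the Perron–Frobenius theorem to $M_0+\bar CI$. It shows that $0$ is a simple eigenvalue of $M_0$ and that all other eigenvalues have negative real part. For small $\chi$, the eigenvalue $\chi$ of $M_\chi$ is therefore simple, and the others have real parts below a fixed negative number.

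**Proposition 2.** Fix any network and constants $C_i,L,L_0$ with $\rho>1$. There are a game, an initial point and a common step-size sequence satisfying Assumptions 1–5 for which (4) does not converge under the full protocol.

*Proof.* If $\Gamma$ is reducible, work on an irreducible principal submatrix with the same spectral radius, and give the other players the strategy set $\{0\}$.

Use (14) with $\chi=\iota\epsilon$ and $\epsilon>0$ small. Then $|\omega_i|\le1$ and $\sup_{t\ge0}\|e^{tM_\chi}\|<\infty$. Start from $z^0=v/2$, with $\bar\alpha_0\le1$. Before projection, the update at iteration $k$ equals $e^{\bar\alpha_kM_\chi}z^k+O(\bar\alpha_{k-1}^2)$, where the error includes the lag. If no earlier projection was active, this update is within $O(\sum_j\bar\alpha_j^2)$ of $\frac12e^{\iota\epsilon\tau(0,k+1)}v$.

Scale the step sizes so that this error is at most $1/4$ in $\|\cdot\|_v$. By induction, no projection is ever active. The iterates stay within $1/4$ of a point that circles forever at radius $1/2$, so they do not converge. ∎

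**Proposition 3.** Fix a network and constants with $\rho=1$ and $\Gamma$ irreducible. Use the full protocol with any positive non-increasing common step size. There is $c'>0$ such that, for infinitely many $K$, some game and initial point give $G(z^K)\ge c'K^{-1/2}$. These games satisfy Assumption 1 with $A$ and $D$ independent of $K$.

*Proof.* Suppose first that $\bar\alpha_k\ge k^{-1/2}$ infinitely often. Let all strategy sets be $[-1,1]$, and take $J_n^F=C_nx_n^2/2$ and $J^L=|y|+C_0y^2/2$, with $d_0=1$ at $y=0$. Each step of the leader ends at $\pm1$ or has length at least $\bar\alpha_k$. Since $G(z)\ge|y|$,

$$\max\{G(z^k),G(z^{k+1})\}\ge\min(1,\bar\alpha_k/2),$$

which proves the claim in this case.

Otherwise $\tau(0,K)=O(\sqrt K)$ and $\sum_{k<K}\bar\alpha_k^2=O(\ln K)$. Use (14) with $z^0=v/2$ and

$$\epsilon=K^{-1/4},\qquad \chi=\iota\epsilon-\epsilon^2/\min_iC_i.$$

Then $|\omega_i|\le1$ once $\epsilon\le\min_iC_i$. The feasible sequence $\hat z^k=\frac12e^{\chi\tau(0,k)}v$ satisfies (4), including the lag, up to an error $O(\epsilon\bar\alpha_{k-1}^2)$ at step $k$.

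Measure pairs by the larger of their two $v$-norms. The map $(z^{k-1},z^k)\mapsto(z^k,z^{k+1})$ then has Lipschitz constant at most $\max_i(|1-\bar\alpha_kC_i|+\bar\alpha_kC_i)$. This equals one for all but finitely many $k$. Hence $\|z^K-\hat z^K\|_v=O(K^{-1/4}\ln K)$. Since $\epsilon^2\tau(0,K)=O(1)$, the norm $\|z^K\|$ is bounded away from zero for large $K$.

The unconstrained best responses in (14) are feasible, so $G(z)=\sum_i|(M_\chi z)_i|^2/(2C_i)$. The location of the eigenvalues shows that $|\det M_\chi|$ is at least a constant times $\epsilon$. Thus $\|M_\chi^{-1}\|=O(1/\epsilon)$, and $G(z^K)\ge c'\epsilon^2$. ∎

**Example 1 (Assumption 5 is needed at the threshold).** Let $\mathcal X_i=[-1,1]$, $w_{0n}=1/N$ and

$$J_n^F=\big(x_n-\tfrac12(\sigma_n+y)\big)^2,\qquad J^L=\tfrac12(y+\sigma_0)^2.$$

Here $\Gamma$ is stochastic and irreducible, so $\rho=1$. Use the full protocol, start all players at $1$, and give the followers equal step sizes. They then share a common strategy $x$.

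Divide time into epochs $j=1,2,\dots$ of $\lceil T_j/\beta_j\rceil$ iterations, where $T_j\ge1$ and $0<\beta_{j+1}\le\beta_j^2<1$. In odd epochs the leader uses step size $\beta_j$ and the followers use $\beta_j^2$. In even epochs the roles are exchanged. As $\beta_j\to0$, the iterates of epoch $j$ approach the solution on $[0,T_j]$ of $(\dot x,\dot y)=(0,-x-y)$ or $(\dot x,\dot y)=(y-x,0)$, respectively.

Choose $T_j$ large and then $\beta_j$ small. Epoch $j$ then sends $(x,y)$ to within $2^{-j-2}$ of $(x,-x)$ or $(y,y)$ in the maximum norm, and each player's squared step sizes in it sum to at most $2^{-j}$. Assumptions 1–4 hold. However, the endpoints of the epochs stay within $1/4$ of the cycle $(1,-1),(-1,-1),(-1,1),(1,1)$, so the iterates do not converge.

## VI. Conclusion

Under the standing assumptions of [1], the coupling threshold for leader-follower sub-gradient play is $\rho=1$. Activation probabilities, step-size ratios and the sleeping time of the leader enter the constants of the rate but do not move the threshold. For irreducible gain matrices, convergence holds at the threshold itself, and suitable step sizes make the expected Nash gap of the last iterate decay as $K^{-1/2}$ up to logarithms.

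We have not treated reducible gain matrices with $\rho=1$, or noisy sub-gradients. The best logarithmic factor in (10) and the best dependence of its constant on $N$ also remain open.

## Appendix

### A. Proof of Lemma 1

(a) The function $f_i(\cdot,z)$ has a sub-gradient of norm at most $A$ at every point, so it is convex and $A$-Lipschitz. Restricting it to a segment gives

$$f_i(\xi',z)-f_i(\xi,z)=\int_0^1d_i(\xi+t(\xi'-\xi),z)^\top(\xi'-\xi)\,dt.$$

By Assumption 1, the right side is at least $d_i(\xi,z)^\top(\xi'-\xi)+\frac{C_i}2\|\xi'-\xi\|^2$. This proves strong convexity. The same formula and (2) show that

$$f_i(\cdot,z)-f_i(\cdot,z')\ \text{ is }\ \ell_i(z,z')\text{-Lipschitz on }\mathcal X_i. \tag{15}$$

Consequently $|G_i(z)-G_i(z')|\le A\|x_i-x_i'\|+D\ell_i(z,z')$.

By the sum rule for sub-differentials, $r_i(\xi,z)\le r$ if and only if $\xi$ minimizes $f_i(\cdot,z)+r\|\cdot-\xi\|$ over $\mathcal X_i$. With (15), this gives the first inequality in (5). The second follows from strong monotonicity of $\partial f_i(\cdot,z)$. Together they give $C_i\|\mathrm{BR}_i(z)-\mathrm{BR}_i(z')\|\le\ell_i(z,z')$. Brouwer's theorem now yields an equilibrium.

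(b) Put $F(\xi')=f_i(\xi',z)-b^\top\xi'$ and $\ell=\ell_i(z,\bar z)$. Strong convexity gives

$$(d_i(x_i,z)-b)^\top(x_i-\xi)\ge F(x_i)-F(\xi)+\tfrac{C_i}2\|x_i-\xi\|^2.$$

Since $b\in\partial f_i(\xi,\bar z)$, strong convexity and (15) give, for every $\xi'$,

$$F(\xi)-F(\xi')\le-\tfrac{C_i}2\|\xi'-\xi\|^2+\ell\|\xi'-\xi\|\le\frac{\ell^2}{2C_i}.$$

Hence $F(x_i)-F(\xi)\ge G_i^b(z)-\ell^2/(2C_i)$, and (6) follows. ∎

### B. Proof of Lemma 2

Write $a=a_i^k$, $b=b_i^k$ and $g=g_i^k$. We prove (b) first.

Let $b'$ be the least-norm element of $\partial f_i(\bar x_i^k,\bar z^k)$, so that $\|b'\|=r_i^k\le A$. If $a>0$, strong monotonicity gives $(b'-b)^\top b\ge aC_i\|b\|^2$. Thus $(1+aC_i)\|b\|\le r_i^k$, which also holds if $a=0$. By (5),

$$r_i^{k+1}\le\|b\|+\ell_i(\bar z^{k+1},\bar z^k)=\|b\|+\sum_jL_{ij}a_j^k\|b_j^k\|.$$

These two inequalities give (8).

For (a), the point $\bar x_i^{k+1}=\bar x_i^k-ab$ is feasible and the projection is nonexpansive. Therefore

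$$\|x_i^{k+1}-\bar x_i^{k+1}\|^2\le\|x_i^k-\bar x_i^k\|^2-2a(g-b)^\top(x_i^k-\bar x_i^k)+4a^2A^2.$$

In the inner product, replace $g$ by $d_i(x_i^k,z^k)$ and $\bar x_i^k$ by $\bar x_i^{k+1}$. This changes the right side by at most $ca(a+S_k)$. Now apply (6) with $\xi=\bar x_i^{k+1}$ and $\bar z=\bar z^k$, and use

$$\|x_i^k-\bar x_i^{k+1}\|^2\ge\|x_i^k-\bar x_i^k\|^2-2aAD.$$

The rows of $P$ sum to at most one, so the Cauchy–Schwarz inequality gives

$$\frac{\ell_i(z^k,\bar z^k)^2}{C_i}=C_iv_i^2\Big(\sum_jP_{ij}\sqrt{u_j^k}\Big)^2\le C_iv_i^2(Pu^k)_i.$$

After division by $v_i^2$, we obtain

$$u_i^{k+1}\le(1-aC_i)u_i^k+aC_i(Pu^k)_i-\zeta_i^k+ca(a+S_k),$$

which implies (7). ∎

### C. Proof of Lemma 3

The matrices $P$ and $Q_k$ are stochastic. Taking maxima in (7) gives the bound on $\|z^t-\bar z^t\|_v^2$.

For the other bound, define the probability row vectors $\pi^k=\mathbf 1^\top Q(t,k)/(N+1)$ for $s\le k\le t$. They satisfy $\pi^{k+1}Q_k=\pi^k$. We show that their entries are bounded below.

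The diagonal entries of $Q_k$ are at least $1-\bar C\bar\alpha_k\ge e^{-2\bar C\bar\alpha_k}$. Let $s\le k\le k'\le t$ and $\tau=\tau(k,k')$. In the matrix product, keep only the terms with at most one change of index. This gives

$$Q(k',k)_{ii}\ge e^{-2\bar C\tau},\qquad Q(k',k)_{ij}\ge e^{-2\bar C\tau}C_iP_{ij}\sum_{p=k}^{k'-1}a_i^p\quad(i\ne j).$$

Put $\tau_*=2/\theta+1$. If $2/\theta\le\tau\le\tau_*$, regularity implies $Q(k',k)\ge\epsilon(I+P)$, where $\epsilon=e^{-2\bar C\tau_*}\min(1,C_0,\dots,C_N)$.

If $\tau(k,t)<N\tau_*$, the diagonal bound gives $\pi_i^k\ge e^{-2\bar CN\tau_*}/(N+1)$. Otherwise, starting at $k$, we can cut $N$ consecutive intervals with $\tau$-lengths in $[2/\theta,\tau_*]$, ending at some $k'\le t$. Then $\pi^k\ge\epsilon^N\pi^{k'}(I+P)^N$. All entries of $(I+P)^N$ are positive by irreducibility, and $\pi^{k'}$ is a probability vector. In both cases $\pi_i^k\ge\pi_*$, for some $\pi_*>0$ depending only on $P$, the $C_i$ and $\theta$.

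Multiplying (7) by $\pi^{k+1}$ now gives

$$\pi^{k+1}u^{k+1}\le\pi^ku^k-\pi_*\sum_i\zeta_i^k+\varepsilon_k.$$

Summation completes the proof. The vectors $\pi^k$ depend on future activations, which is harmless because no expectation is taken. ∎

### D. Proof of Lemma 4

Take $s$ so large that $\bar C\bar\alpha_s\le1/2$. By the maximal Azuma–Hoeffding inequality, with the stated probability,

$$\sup_{t\ge s}\Big|\sum_{k=s}^{t-1}\bar\alpha_k(e_n^k-q_n^k)\Big|\le\frac12\quad\text{for all } n\in\mathcal N.$$

On this event, $\sum_{k=s'}^{t-1}a_n^k\ge(\delta\tau(s',t)-1)/\kappa$ whenever $s\le s'\le t$. For the leader, Assumption 3 and monotonicity of the step sizes give

$$\tau(s',t)\le\bar K\bar\alpha_{s'}+\bar K\sum_{k=s'}^{t-1}e_0^k\bar\alpha_k\le\bar K+\kappa\bar K\sum_{k=s'}^{t-1}a_0^k.$$

Hence $[s,\infty)$ is $\theta$-regular.

As in [1], equation (3) controls the stored copies:

$$\|\tilde x_{nm}^{k+1}-x_m^{k+1}\|\le(1-l_{nm}^k)\|\tilde x_{nm}^k-x_m^k\|+A\bar\alpha_k.$$

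Taking expectations gives $\mathbf ES_{k+1}\le(1-\gamma)\mathbf ES_k+c\bar\alpha_k$. Multiply by $\bar\alpha_{k+1}\le\bar\alpha_k$ and sum to obtain

$$\gamma\sum_k\bar\alpha_k\mathbf ES_k\le\bar\alpha_0S_0+c\sum_k\bar\alpha_k^2<\infty.$$

Therefore $\sum_k\bar\alpha_k(\bar\alpha_k+S_k)<\infty$ almost surely. ∎
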